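# Debiased Inference via Design-Free Priors in High-Dimensional Regression: Existence and Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** Posterior corrections restore frequentist validity in high-dimensional regression by stepping outside Bayes' rule. We ask what Bayes' rule itself can deliver when the prior is proper, is fixed before the covariates are seen, and does not model them. If the error density is unknown, then for every sample size $n$ and dimension $p$, every procedure that ignores the order of the observations is a weak limit of such posteriors at Lebesgue-almost every data set. The priors can be made to converge weakly to any given prior. If the errors are Gaussian with unknown variance and $p/n\to\infty$, a single such prior yields an efficient Bernstein–von Mises theorem for each of the $p$ coefficients, under Gaussian designs and standard sparsity conditions. We also determine the cost. For isotropic Gaussian designs, every prior with this property has marginal likelihood at most $2^{-p/2+o_P(p)}$, and ours attains the bound. The priors come from a Besicovitch–Nikodym type construction and are not meant for computation.

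## 1 Introduction

Empirical work with many controls needs intervals for individual coefficients that remain valid after regularization. Shrinkage posteriors estimate a sparse coefficient vector well, but their marginal credible intervals can undercover badly.

There are two remedies. One changes the prior, letting it depend on the design matrix or on a model for the regressor of interest. The other corrects the posterior draws. Chen, Fang and Liu (2025) take the second route and prove a Bernstein–von Mises (BvM) theorem for every coefficient. They note a drawback: the corrected law need not have the decision-theoretic justification of a coherent Bayesian analysis.

This raises the question of whether either remedy is necessary. Call a prior *design-free* if it is a probability distribution for the coefficients and the error law that does not depend on the data, and is updated by the likelihood of the responses given the covariates. Such priors seem ill suited to debiasing. They make the coefficients independent of the design, whereas a debiased draw depends strongly on it. We obtain three results.

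1. **With an unknown error density, design-free posteriors approximate everything** (Theorem 3.1). For any $n$ and $p$, every procedure that is symmetric in the observations is a weak limit of design-free posteriors at Lebesgue-almost every data set. This includes the joint debiased law of Chen, Fang and Liu. The priors may be taken weakly close to any given prior, such as a spike-and-slab prior with normal errors.

2. **In the Gaussian linear model, one design-free prior debiases all coefficients** (Theorem 3.3). The variance must be unknown and $p/n\to\infty$. The result is uniform over well-conditioned standardized Gaussian designs whose precision rows have $\ell_1$-norm $o(\sqrt{n/\log p})$, and over coefficients bounded by $p$ with sparsity $o(\sqrt n/\log p)$. No beta-min condition is needed.

3. **The price is half a bit of marginal likelihood per coefficient** (Theorem 3.4). Suppose the design is isotropic Gaussian, the errors are standard normal, and $p/n\to\infty$. Any design-free prior whose marginals satisfy the BvM theorem has marginal likelihood at most $2^{-p/2+o_P(p)}$, whatever its model for the error density. The prior of Theorem 3.3 attains this value.

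Thus coherence does not separate corrected from uncorrected posteriors, but marginal likelihood does. Priors satisfying a conventional prior mass condition lose only $o(p)$ bits, so they cannot have all $p$ marginals correct.

Debiasing of point estimators is due to Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). Yiu et al. (2025) develop one-step corrections of posteriors. For exact sparse posteriors, Castillo, Schmidt-Hieber and van der Vaart (2015) and Li and Lu (2026) obtain Gaussian limits when the support is recovered. Yang (2019) and Castillo et al. (2024) avoid signal-strength conditions by using priors that depend on the design and on a prespecified small set of coordinates. Hahn et al. (2018) and DiTraglia and Liu (2025) model the regressor of interest. To our knowledge, no design-free prior was known to give efficient limits for all coefficients when $p\gg n$ and signals may be weak.

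Robins and Ritov (1997), Ritov et al. (2014) and Linero (2024) document failures of Bayesian analyses that ignore the law of the covariates. Closest in spirit to Theorem 3.1 are Freedman (1965) and Owhadi, Scovel and Sullivan (2015). The former shows that generic posteriors behave erratically as $n$ grows. The latter show that a small change of prior can move the posterior arbitrarily for a given sample. Here one prior imitates a prescribed procedure on nearly all samples at once.

Our main tool is a version for conditional distributions of Falconer's (1986) "digital sundial" theorem, which builds on the covering theorem of Davies (1952). We prove what we need from a digit construction in the style of Sawyer (1987).

Section 2 describes the model and the idea of the construction. Section 3 states the results, and Section 4 concludes. The appendices contain the proofs.

## 2 The Model and the Construction

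Consider
$$
Y_i=X_i^\top\beta+\varepsilon_i,\qquad i=1,\dots,n,
$$
with errors that are i.i.d. from a density $f$ and independent of the covariates. Write $Z=(X,Y)\in\mathbf R^{n\times p}\times\mathbf R^n$. A design-free prior $\Pi$ for $(\beta,f)$ gives the unnormalized posterior and the marginal likelihood
$$
\nu^\Pi_Z(A)=\int 1_A(\beta)\prod_{i=1}^n f(Y_i-X_i^\top\beta)\,d\Pi(\beta,f),\qquad m_\Pi(Z)=\nu^\Pi_Z(\mathbf R^p).
$$
The posterior of $\beta$ is $\Pi(\cdot\mid Z)=\nu_Z^\Pi/m_\Pi(Z)$.

Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. We say that $\Pi$ has *mixture errors* if $f$ is almost surely a finite normal mixture with mean zero. It has *Gaussian errors* if $f=\phi_\sigma$, so that $\Pi$ is a prior for $(\beta,\sigma)$.

A *procedure* $Q$ assigns measurably to each $Z$ a probability distribution $Q_Z$ on $\mathbf R^p$. It is *symmetric* if reordering the observations leaves it unchanged. The leading example is the debiased law of Chen, Fang and Liu (2025), the conditional law of
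$$
\tilde\beta=\beta+\hat\Theta_n\sum_{i=1}^nW_{ni}X_i(Y_i-X_i^\top\beta).\tag{1}
$$
Here $\beta$ is drawn from an initial posterior, $W_{ni}$ are Bayesian bootstrap weights, and $\hat\Theta_n$ estimates the precision matrix. This law is symmetric whenever the initial posterior and $\hat\Theta_n$ are.

The idea behind our priors is easiest to see when $n=p=1$ and the error density is a narrow spike at a point $r$. A parameter $(\beta,r)$ is then a line $y=\beta x+r$. The marginal likelihood at $(x,y)$ is the prior density of lines through that point.

A bundle of nearly identical lines can be rearranged so that it stays spread out over one range of $x$ but collapses onto a set of tiny area over another. In the second range it is invisible at nearly every data point. Fine structure in the prior therefore acts as a switch operated by the covariates. Combining switches gives each parameter value an arbitrary covariate-dependent weight.

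## 3 Main Theoretical Results

We write $\Rightarrow$ for weak convergence, and "a.e." refers to Lebesgue measure. The distance $d_{BL}$ is the supremum of $|\int\varphi\,d(P-Q)|$ over functions whose sup-norm and $\ell_\infty$-Lipschitz constant sum to at most one. The notation $\|\cdot\|$ means the Euclidean norm for vectors and the operator norm for matrices. For $T\subset\{1,\dots,p\}$, the matrix $X_T$ consists of the columns of $X$ indexed by $T$.

### 3.1 Representation Theorems

Let $\mathcal M$ be the set of probability laws on $\mathbf R$ with the weak topology. We identify an error density with its law.

**Theorem 3.1.** *Fix $n,p\ge1$, a symmetric procedure $Q$, and a probability measure $\Pi_0$ on $\mathbf R^p\times\mathcal M$. There are design-free priors $\Pi_k$ with mixture errors such that, as $k\to\infty$,*
$$
\Pi_k\Rightarrow\Pi_0\qquad\text{and}\qquad\Pi_k(\cdot\mid Z)\Rightarrow Q_Z\quad\text{for a.e. }Z.
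$$

Every posterior is symmetric, so the theorem describes all a.e. weak limits of design-free posteriors. It involves no sparsity and no large-sample approximation.

**Corollary 3.1.** *Suppose the law of (1) is symmetric. For each $n$, let $\mathcal Q_n$ be a family of laws of $Z$ that have Lebesgue densities and form a compact set in total variation. For any $\epsilon_n>0$ there are design-free priors $\Pi_n$ with mixture errors such that*
$$
\sup_{P\in\mathcal Q_n}\mathbb E_P\,d_{BL}\big(\mathcal L_{\Pi_n}(\sqrt n\beta\mid Z),\ \mathcal L(\sqrt n\tilde\beta\mid Z)\big)\le\epsilon_n.
$$

Hence, when the data have a density, the coordinatewise and growing-subvector $d_{BL}$ limits of Chen, Fang and Liu (2025) also hold for an exact, uncorrected posterior.

A version of the phenomenon survives in the parametric Gaussian model. For $p>n$ let $H_Z=\{\beta:X\beta=Y\}$. Call $Q$ *interpolating* if two conditions hold: $Q_Z(H_Z)=1$ for a.e. $Z$, and $Q_{(AX,AY)}=Q_{(X,Y)}$ for every invertible $n\times n$ matrix $A$. The second condition says that $Q_Z$ depends on the data only through $H_Z$.

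**Theorem 3.2.** *Fix $p>n\ge1$ and an interpolating procedure $Q$. There are design-free priors $\Pi_k$ with Gaussian errors such that $\Pi_k(\cdot\mid Z)\Rightarrow Q_Z$ for a.e. $Z$.*

### 3.2 Bernstein–von Mises Theorem

We now let $n\to\infty$. Fix a constant $C_0\ge1$ and sequences $s_n,t_n\ge1$.

**Assumption 3.1 (Model).** The family $\mathcal P_n$ consists of the laws of $Z$ under which $Y=X\beta_0+\varepsilon$ and:

(i) the $X_i$ are i.i.d. $N(0,\Omega_0)$, where $\Omega_0$ has unit diagonal and eigenvalues in $[1/C_0,C_0]$;

(ii) $\Theta_0=\Omega_0^{-1}$ satisfies $\max_j\|\Theta_0e_j\|_1\le t_n$;

(iii) $\varepsilon\sim N(0,\sigma_0^2I_n)$ is independent of $X$, with $\sigma_0\in[1/C_0,C_0]$;

(iv) $\|\beta_0\|_0\le s_n$ and $\|\beta_0\|_\infty\le p$.

**Assumption 3.2 (Sparsity and dimensionality).** $p/n\to\infty$, $\ s_n\log p/\sqrt n\to0$, and $t_n\sqrt{\log p/n}\to0$.

Let $\beta^\dagger=\beta_0+\Theta_0X^\top\varepsilon/n$ be the efficient center.

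**Theorem 3.3.** *Under Assumptions 3.1 and 3.2, there are design-free priors $\Pi_n$ with Gaussian errors, depending only on $(n,p,s_n,t_n,C_0)$, such that*
$$
\sup_{P\in\mathcal P_n}\ \max_{1\le j\le p}\ \mathbb E_P\,d_{BL}\Big(\mathcal L_{\Pi_n}\big(\sqrt n(\beta_j-\beta_j^\dagger)\mid Z\big),\ N(0,\sigma_0^2\Theta_{0,jj})\Big)\to0.
$$

The limiting variances are bounded away from zero and infinity, and $\sqrt n(\beta_j^\dagger-\beta_{0,j})$ has the same normal limit. Equal-tailed credible intervals therefore have asymptotically exact coverage, uniformly in $j$ and $P$.

The prior imitates the interpolating procedure in Algorithm 1. The first step is the preconditioning of Jia and Rohe (2015), and the third is the program of Javanmard and Montanari (2014).

Let $\gamma=C_1\sqrt{\log p/n}$, with $C_1$ large depending on $C_0$, and let $\tau^2=p^2/n^3$. Let $\mathcal B$ be the set of $s_n$-sparse vectors with entries in $p^{-1}\mathbf Z\cap[-p,p]$. Fix $B=\lfloor p/(2n)\rfloor$ disjoint blocks $T_1,\dots,T_B\subset\{1,\dots,p\}$ of size $2n$.

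> **Algorithm 1: The target procedure**
>
> (a) Set $\Gamma=(XX^\top/p)^{-1/2}$, $\tilde X=\Gamma X$ and $\tilde Y=\Gamma Y$.
>
> (b) Let $\hat b$ be the minimizer of $\|\tilde Y-\tilde Xb\|^2/(2n)+\gamma\|b\|_1$ of least Euclidean norm. Let $\bar b$ be the nearest point of $\mathcal B$, with ties broken in a fixed order. Set $\hat\sigma^2=\|\tilde Y-\tilde X\hat b\|^2/n$.
>
> (c) For each $j$, let $\tilde w_j$ minimize $\|w\|$ subject to $\|\tilde X^\top w-e_j\|_\infty\le\gamma$. Set
> $$\hat\beta_j=\hat b_j+\tilde w_j^\top(\tilde Y-\tilde X\hat b),\qquad\hat v_j=n\hat\sigma^2\|\tilde w_j\|^2.$$
> Take $\tilde w_j=0$ if the program is infeasible, and replace $\hat v_j=0$ by $1$.
>
> (d) Choose a block $T$ uniformly at random. Draw $\beta_j\sim N(\hat\beta_j,\hat v_j/n)$ independently for $j\notin T$.
>
> (e) Draw $\beta_T$ from $N(\bar b_T,\tau^2I_{2n})$ conditioned on $X\beta=Y$.

On the null set where some $X_{T_l}$ has rank below $n$, the procedure returns $0$.

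### 3.3 The Price in Marginal Likelihood

**Theorem 3.4.** *Let the rows $X_i$ be i.i.d. $N(0,I_p)$, let $\varepsilon\sim N(0,I_n)$ be independent of $X$, and suppose $n\to\infty$ and $p/n\to\infty$.*

*(a) Let $\beta_0$ be any sequence of coefficient vectors. Let $\Pi_n$ be any design-free priors, with any model for $f$, such that*
$$
\frac1p\sum_{j=1}^p\mathbb E\,d_{BL}\Big(\mathcal L_{\Pi_n}\big(\sqrt n(\beta_j-\beta_j^\dagger)\mid Z\big),\ N(0,1)\Big)\to0.\tag{2}
$$
*Then $\log m_{\Pi_n}(Z)\le-\tfrac12p\log2+o_P(p)$.*

*(b) Under Assumption 3.2, the priors of Theorem 3.3 can be chosen so that*
$$
\log m_{\Pi_n}(Z)=-\tfrac12p\log2+o_P(p),
$$
*uniformly over $\beta_0$ satisfying Assumption 3.1(iv).*

The constant $\frac12\log2$ is the mutual information between $\zeta$ and $\zeta+\xi$, for independent standard normal $\zeta$ and $\xi$. Under (2), each coordinate of a posterior draw carries this much information about the design. A design-free prior has to pay for that information in marginal likelihood, and part (b) shows that to first order it need pay nothing more.

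### 3.4 Additional Discussions

**Remark 3.1 (Conventional priors).** Suppose $\Pi_n$ gives mass $e^{-o(p)}$ to the set where $\|\beta-\beta_0\|\le1$ and $f=\phi_\sigma$ with $\sigma\in[1/2,2]$. Restricting the marginal likelihood to this set and applying Jensen's inequality gives $\log m_{\Pi_n}\ge-o(p)-O_P(n)$. By Theorem 3.4(a), condition (2) fails. For such priors, some correction is needed.

**Remark 3.2 (Decision theory).** Consider losses that are uniformly bounded and Lipschitz in $\beta$. Under Corollary 3.1, an action that minimizes expected loss under the debiased law nearly minimizes posterior expected loss under a proper design-free prior, with high probability. Theorem 3.1 gives the same property to every symmetric procedure, however poor. Being approximately Bayes in this sense is therefore no recommendation.

**Remark 3.3 (What the priors give up).** In Theorems 3.2–3.4 our priors put $\sigma$ near zero, so the posterior is inconsistent for $\sigma_0$. Each draw also has a block of $2n$ coordinates that absorbs the residual. Theorem 3.3 concerns marginals and makes no claim about the joint law. The priors can be given full support by mixing in another prior with a sufficiently small weight, because their marginal likelihoods are positive.

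## 4 Conclusion & Extensions

Design-free priors can reproduce debiased inference: jointly when the error density is unknown and the data have a density, and marginally in the Gaussian model when $p\gg n$. For isotropic Gaussian designs the least possible cost is half a bit per coefficient.

Our construction needs the likelihood to be able to concentrate. It does not cover a known error law or discrete covariates. The exact price for correlated designs is also left open.

## Appendix A: Proofs of Main Results

As the error density collapses to spikes, an unnormalized posterior becomes the restriction of the prior density to an affine subspace. We first describe which families of measures such restrictions can approximate.

Fix $d\ge1$. Write $z=(M,y)\in\mathbf R^{n\times d}\times\mathbf R^n$, and let $\mu$ be the standard Gaussian law of $z$. A *kernel* is a measurable family $G=(G_z)$ of finite measures on $\mathbf R^d$, defined for a.e. $z$.

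Choose functions $\varphi_1\equiv1,\varphi_2,\dots$ that are $1$-Lipschitz, are bounded by one, and determine weak convergence of finite measures. Put
$$
D(G,G')=\sum_{m\ge1}2^{-m}\int1\wedge|G_z(\varphi_m)-G'_z(\varphi_m)|\,d\mu(z).
$$
Weak convergence for a.e. $z$ implies convergence in $D$. Conversely, convergence in $D$ implies a.e. weak convergence along a subsequence. Hence the set of a.e. weak limits of any class of kernels is closed under a.e. weak limits. We use this whenever we take limits successively.

For a probability density $\pi$ on $\mathbf R^d\times\mathbf R^n$, define its *slices*
$$
S^\pi_z(db)=\pi(b,y-Mb)\,db.
$$
The total mass of $S^\pi_z$ is the density of $Mb+r$ at $y$ when $(b,r)\sim\pi$. For every $M$ and every integrable $h$,
$$
\iint|h(b,y-Mb)|\,db\,dy=\|h\|_{L^1}.\tag{A.1}
$$
Let $\mathcal K$ be the $D$-closure of the set of all $S^\pi$. It is convex. By (A.1), continuous compactly supported densities already generate it.

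The key fact, proved as Lemma B.5, is
$$
G_z\le S_z^\pi\ \text{ for a.e. }z\quad\Longrightarrow\quad G\in\mathcal K.\tag{A.2}
$$

We apply it through the following *trimming*. Let $Q$ be a probability kernel with $Q_z\ll S^\pi_z$, and let $0<\epsilon<1$. Put $\ell_z=dQ_z/dS^\pi_z$, and let $\bar\ell_z\in(0,\infty)$ be the $(1-\epsilon)$-quantile of $\ell_z$ under $Q_z$. Define
$$
G_z=\bar\ell_z^{-1}\,1\{\ell_z\le\bar\ell_z\}\,Q_z.\tag{A.3}
$$
Then $G_z\le S^\pi_z$, so $G\in\mathcal K$. The mass of $G_z$ is at least $(1-\epsilon)/\bar\ell_z$, and its normalization is within $\epsilon$ of $Q_z$ in total variation.

### Proof of Theorem 3.1

Take $d=p$ and $z=Z$. Let $\mathcal N$ be the set of a.e. weak limits of kernels $\nu^\Pi$, where $\Pi$ has mixture errors.

*Step 1: if $G\in\mathcal K$ is symmetric, then $(n!/n^n)G\in\mathcal N$.*

Let $\pi$ be a continuous compactly supported density. For small $a>0$, draw $(\beta,r)$ from the probability measure proportional to
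$$
\sum_{b\in a\mathbf Z^p}a^p\,\delta_b\otimes\pi(b,r)\,dr.
$$
The normalizing constant tends to one as $a\to0$. With $\bar r=n^{-1}\sum_ir_i$, set
$$
f=\frac{1-\kappa}{n}\sum_{i=1}^n\phi_h(\cdot-r_i)+\kappa\,\phi_h\Big(\cdot+\frac{1-\kappa}{\kappa}\bar r\Big).
$$
This density has mean zero. We let $\kappa\to0$, then $h\to0$, then $a\to0$.

As $\kappa\to0$, the likelihood converges uniformly to
$$
n^{-n}\sum_{\omega}\prod_{i=1}^n\phi_h\big(e_i(\beta)-r_{\omega(i)}\big),\qquad e_i(\beta)=Y_i-X_i^\top\beta,
$$
where $\omega$ ranges over all maps from $\{1,\dots,n\}$ to itself.

For a.e. $Z$, the residuals $e_i(b)$ are distinct at each of the finitely many lattice points in the support. If $\omega(i)=\omega(i')$ for some $i\ne i'$, the corresponding term is at most $h^{-n}\exp\{-(e_i-e_{i'})^2/(4h^2)\}$. It therefore vanishes as $h\to0$. If $\omega$ is a permutation, its integral against $\pi(b,r)\,dr$ tends to $\pi(b,\cdot)$ evaluated at the permuted residuals.

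Letting $a\to0$ in the resulting Riemann sums shows that
$$
n^{-n}\sum_{\omega\text{ a permutation}}S^\pi_{\omega Z}\in\mathcal N,
$$
where $\omega Z$ is the reordered data set. Now let $S^\pi$ converge to $G$. Symmetry of $G$ gives the claim.

*Step 2: approximating $Q$.*

For $k\ge2$, apply (A.3) to $Q_Z*N(0,k^{-2}I_p)$, with $\pi$ standard Gaussian and $\epsilon=1/k$. The resulting kernel $G^k\in\mathcal K$ is symmetric and has positive mass. Its normalization converges weakly to $Q_Z$ as $k\to\infty$.

By Step 1, there is a prior $\Pi_k'$ with mixture errors whose posterior is within $1/k$ of this normalization in $d_{BL}$, outside a set of $\mu$-measure $2^{-k}$.

*Step 3: approximating $\Pi_0$.*

Finitely supported laws with mean zero are dense in $\mathcal M$. Choose finitely supported measures $\Pi_k^0\Rightarrow\Pi_0$ whose error laws are of this kind. Convolve these error laws with $\phi_h$ to obtain $\Pi^0_{k,h}$.

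For a.e. $Z$, no residual at any of the finitely many values of $\beta$ equals an atom. So the marginal likelihood of $\Pi^0_{k,h}$ tends to zero a.e. as $h\to0$. That of $\Pi_k'$ is positive.

We may therefore choose $h\le1/k$ so that
$$
\Pi_k=(1-1/k)\,\Pi^0_{k,h}+(1/k)\,\Pi_k'
$$
has a posterior within $1/k$ of that of $\Pi'_k$ in total variation, outside a set of $\mu$-measure $2^{-k}$. Then $\Pi_k\Rightarrow\Pi_0$, and the Borel–Cantelli lemma completes the proof. ∎

### Proof of Corollary 3.1

Fix $n$ and apply Theorem 3.1. The distance in the statement is bounded and tends to zero a.e. as $k\to\infty$. Its expectation therefore tends to zero under each $P\in\mathcal Q_n$. A finite net of $\mathcal Q_n$ in total variation makes the convergence uniform. ∎

### Proof of Theorem 3.2

Take $d=p-n$. Write $X=[X_\circ,X_*]$, where $X_*$ consists of the last $n$ columns. Put
$$
z(Z)=(M,y)=(X_*^{-1}X_\circ,\ X_*^{-1}Y).
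$$
By Fubini's theorem, a set of values of $z$ is null exactly when its preimage is null.

The map $b\mapsto(b,y-Mb)$ parametrizes $H_Z$, and we use it to identify measures on $\mathbf R^d$ with measures on $H_Z$. An interpolating procedure is then a probability kernel in $z$.

Let $\beta$ have a continuous compactly supported prior density $\pi$, and fix $\sigma$. Write $\beta=(b,r)$ and substitute $r=y-Mb-\sigma X_*^{-1}t$. For bounded continuous $\varphi$,
$$
\nu_Z^\Pi(\varphi)=|\det X_*|^{-1}\iint(\varphi\pi)(b,y-Mb-\sigma X_*^{-1}t)\prod_i\phi_1(t_i)\,dt\,db.
$$
As $\sigma\to0$, it follows that
$$
\nu_Z^\Pi\Rightarrow\Lambda^\pi_Z:=|\det X_*|^{-1}S^\pi_{z(Z)}.
$$
Hence, for every $G\in\mathcal K$, there are priors $\Pi_k$ with Gaussian errors such that
$$
\nu_Z^{\Pi_k}\Rightarrow|\det X_*|^{-1}G_{z(Z)}\quad\text{for a.e. }Z.\tag{A.4}
$$
Apply (A.4) to the trimmings of $Q_z*N(0,k^{-2}I_d)$, with $\pi$ standard Gaussian and $\epsilon=1/k$. Normalizing and letting $k\to\infty$ proves the theorem. ∎

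For any density $\pi$, the measure $\Lambda_Z^\pi$ is the conditional law of $\beta\sim\pi$ given $X\beta=Y$, multiplied by the density of $X\beta$ at $Y$.

### Proof of Theorem 3.3

Let $Q$ be the procedure in Algorithm 1. Replacing $(X,Y)$ by $(AX,AY)$ multiplies $(\tilde X,\tilde Y)$ by the orthogonal matrix $(AXX^\top A^\top)^{-1/2}A(XX^\top)^{1/2}$. This leaves $\bar b$, $\hat\beta_j$, $\hat v_j$ and $H_Z$ unchanged. So $Q$ is interpolating.

Write $Q=B^{-1}\sum_lQ^l$, where $Q^l$ corresponds to the block $T_l$. For a.e. $Z$, each $Q_Z^l$ is a nondegenerate Gaussian law on $H_Z$.

For $b\in\mathcal B$, let $\pi_{l,b}$ be the density with independent coordinates
$$
\beta_j\sim N(b_j,2/n)\quad(j\notin T_l),\qquad\beta_j\sim N(b_j,\tau^2)\quad(j\in T_l).
$$
Let $\pi$ be the average of these $B|\mathcal B|$ densities. Let $G$ be the trimming (A.3) of $Q$ relative to $\pi$, with $\epsilon=p^{-1/2}$.

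For fixed $n$, the parameter set in Assumption 3.1 is compact and the density of $Z$ is continuous in the parameters. So $\mathcal P_n$ is compact in total variation. By (A.4) and the argument for Corollary 3.1, we can choose $\Pi_n$ such that, with probability at least $1-1/n$ under every $P\in\mathcal P_n$,
$$
d_{BL}\Big(\Pi_n(\cdot\mid Z),\ \frac{G_{z(Z)}}{G_{z(Z)}(1)}\Big)\le\frac1n,\qquad m_{\Pi_n}(Z)\ge\frac{G_{z(Z)}(1)}{2|\det X_*|}.\tag{A.5}
$$

A given coordinate $j$ lies in the chosen block with probability at most $1/B$. On the event (A.5), therefore,
$$
d_{BL}\Big(\mathcal L_{\Pi_n}\big(\sqrt n(\beta_j-\hat\beta_j)\mid Z\big),\ N(0,\hat v_j)\Big)\le n^{-1/2}+2p^{-1/2}+2/B
$$
for every $j$. The right side tends to zero because $p/n\to\infty$. Lemma B.6 allows us to replace $\hat\beta_j$ by $\beta_j^\dagger$ and $\hat v_j$ by $\sigma_0^2\Theta_{0,jj}$. ∎

### Proof of Theorem 3.4(a)

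We use the change of measure familiar from posterior contraction theory (Ghosal, Ghosh and van der Vaart, 2000), applied to a function of the design.

Let $\zeta,\xi$ be independent standard normal variables, and put
$$
\iota(x,t)=\log\{\phi_1(t-x)/\phi_{\sqrt2}(t)\}.
$$
Then $\mathbb Ee^{\iota(\zeta,t)}=1$ for every $t$, and $\mathbb E\,\iota(\zeta,\zeta+\xi)=\frac12\log2$.

Fix $\eta>0$. Set $\varphi=\log\{a+(1-a)\chi e^\iota\}$, where $a\in(0,1)$ and $\chi:\mathbf R^2\to[0,1]$ is smooth with compact support. This function is bounded and Lipschitz. Taking $a$ small and then $\chi$ close to one, monotone convergence gives
$$
\mathbb Ee^{\varphi(\zeta,t)}\le1\ \text{ for all }t,\qquad\mathbb E\varphi(\zeta,\zeta+\xi)\ge\tfrac12\log2-\eta.\tag{A.6}
$$

Let $\mathcal U$ be a $\delta$-net of the unit sphere in $\mathbf R^n$ with $|\mathcal U|\le(3/\delta)^n$. Define
$$
\Phi_u(X,\beta)=\sum_{j=1}^p\varphi\big((X^\top u)_j,\ \sqrt n(\beta_j-\beta_{0,j})\big),\qquad\Phi^*=\max_{u\in\mathcal U}\Phi_u.
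$$
For a unit vector $u$, the coordinates of $X^\top u$ are independent standard normal. By (A.6), $\mathbb E_Xe^{\Phi^*(X,\beta)}\le|\mathcal U|$ for each fixed $\beta$.

Let $p_0(Y\mid X)\le1$ be the true conditional density. The prior does not depend on $X$, and the likelihood integrates to one in $Y$. Fubini's theorem therefore gives
$$
\mathbb E\Big[\frac{m_{\Pi_n}(Z)}{p_0(Y\mid X)}\,\Pi_n\big(e^{\Phi^*}\mid Z\big)\Big]\le\int\mathbb E_Xe^{\Phi^*(X,\beta)}\,d\Pi_n\le(3/\delta)^n.
$$
By the inequalities of Markov and Jensen,
$$
\log m_{\Pi_n}(Z)\le-\Pi_n(\Phi^*\mid Z)+n\log(3/\delta)+O_P(1).\tag{A.7}
$$

With probability tending to one, $\|X\|\le3\sqrt p$ and $\varepsilon/\sqrt n$ lies within $2\delta$ of $\mathcal U$. On this event, for all $\beta$,
$$
\Phi^*\ge\Phi_{\varepsilon/\sqrt n}-6\,\mathrm{Lip}(\varphi)\,\delta p.
$$
Put $\zeta_j=(X^\top\varepsilon)_j/\sqrt n=\sqrt n(\beta_j^\dagger-\beta_{0,j})$ and $\bar\varphi(x)=\mathbb E\varphi(x,x+\xi)$. Condition (2) yields
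$$
\frac1p\,\Pi_n\big(\Phi_{\varepsilon/\sqrt n}\mid Z\big)=\frac1p\sum_j\bar\varphi(\zeta_j)+o_P(1)=\mathbb E\varphi(\zeta,\zeta+\xi)+o_P(1).
$$
The last step holds because, given $\varepsilon$, the $\zeta_j$ are i.i.d. $N(0,\|\varepsilon\|^2/n)$.

Insert these bounds in (A.7) and use $n=o(p)$. Letting $\delta\to0$ and then $\eta\to0$ finishes the proof. ∎

### Proof of Theorem 3.4(b)

Use the prior from the proof of Theorem 3.3. Part (a) gives the upper bound along every sequence $\beta_0$, and hence uniformly.

For the lower bound, fix $\eta>0$. By (A.3) and (A.5), it suffices to show that with probability tending to one,
$$
Q_Z\Big(\log\frac{dQ_Z}{d\Lambda_Z^\pi}>\big(\tfrac12\log2+\eta\big)p\Big)\le p^{-1/2}.\tag{A.8}
$$

Put $a_j=\sqrt n(\hat\beta_j-\bar b_j)$. We have $\|\bar b-\beta_0\|\le2\|\hat b-\beta_0\|+\sqrt{s_n}/p$, so Lemma B.6 gives $\|\bar b-\beta_0\|=o_P(1)$. The same lemma gives $n\|\beta^\dagger-\beta_0\|^2=\varepsilon^\top XX^\top\varepsilon/n=p+o_P(p)$, and then
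$$
\sum_ja_j^2=p+o_P(p),\qquad\max_j|\hat v_j-1|=o_P(1).\tag{A.9}
$$
By tool (T1) below and a union bound, with probability tending to one, $\|X\|\le3\sqrt p$ and every $X_{T_l}$ has all singular values in $[\sqrt n/5,3\sqrt n]$.

Condition on such data. Fix $l$, write $T=T_l$, and draw $\beta\sim Q^l_Z$. All the following bounds are uniform in $l$.

Markov's inequality gives $dQ_Z/dQ_Z^l\le p$ except with probability $1/p$. Also $\Lambda_Z^\pi\ge\Lambda_Z^{\pi_{l,\bar b}}/(B|\mathcal B|)$, and $\log(pB|\mathcal B|)=O(s_n\log p)=o(p)$. It remains to bound $dQ_Z^l/d\Lambda_Z^{\pi_{l,\bar b}}$.

These two measures have the same conditional law of $\beta_T$ given $\beta_{T^c}$. For $j\notin T$, write $\beta_j=\hat\beta_j+\xi_j\sqrt{\hat v_j/n}$ with independent standard normal $\xi_j$. Then
$$
\log\frac{dQ_Z^l}{d\Lambda_Z^{\pi_{l,\bar b}}}=\sum_{j\notin T}\Big[\frac12\log\frac2{\hat v_j}-\frac{\xi_j^2}2+\frac{(a_j+\sqrt{\hat v_j}\,\xi_j)^2}4\Big]-\log g(e),
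$$
where $g$ is the $N(0,\tau^2X_TX_T^\top)$ density and
$$
e=Y-X\bar b-X_{T^c}(\beta-\bar b)_{T^c}.
$$

By (A.9), the sum has conditional mean at most $\frac12p\log2+o_P(p)$ and conditional variance $O_P(p)$. By Chebyshev's inequality, outside conditional probability $O_P(1/p)$, the sum is at most $(\frac12\log2+\eta/2)p$ and $n\|(\beta-\bar b)_{T^c}\|^2\le3p$.

In that case $\|e\|^2\le Cp^2/n$. Since $\tau^2n=(p/n)^2$,
$$
-\log g(e)\le\frac n2\log(C\tau^2n)+\frac{C\|e\|^2}{\tau^2n}\le n\log(p/n)+C'n=o(p).
$$
Averaging over $l$ proves (A.8). ∎

## Appendix B: Technical Lemmas and Proofs

The first lemma constructs the switch described in Section 2.

**Lemma B.1.** *Let $c_0<c_1<c_2$. There is a constant $C$ such that, for every integer $K\ge2$, some random pair $(\eta,\xi)$ with $|\eta|,|\xi|\le C$ has the following properties.*

*(i) For $x\notin[c_0,c_2]$, the variable $\eta+x\xi$ has a density bounded by $1/|x-c_2|$.*

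*(ii) For $x\in[c_1,c_2]$, it takes values in a union of at most $K^K$ intervals of total length at most $C/K$.*

*Proof.* Define the nondecreasing function
$$
F(t)=\frac1K\sum_{k=1}^K\frac{\lfloor K^kt\rfloor}{K^k},\qquad0\le t<1.
$$
Let $U$ be uniform on $[0,1)$ and $R=(c_2-c_1)/(c_1-c_0)$. Set $\xi=RF(U)+U$ and $\eta=-c_0RF(U)-c_2U$. Then
$$
\eta+x\xi=(x-c_0)RF(U)+(x-c_2)U.
$$

If $x\notin[c_0,c_2]$, the two coefficients have the same sign. The right side is then monotone in $U$ and expands distances by a factor of at least $|x-c_2|$. This gives (i).

If $x\in[c_1,c_2]$, the right side equals $(x-c_0)R\{F(U)-\lambda U\}$ for some $\lambda\in[0,1]$. Choose $l\in\{0,\dots,K-1\}$ with $|(K-l)/K-\lambda|\le1/K$.

Consider one of the $K^l$ intervals $[iK^{-l},(i+1)K^{-l})$. On it, the summands of $F$ with $k\le l$ are constant. Those with $k>l$ lie in $[t-K^{-l-1},t]$. So $F(t)-\lambda t$ varies by at most $2K^{-l-1}$ there. Summing over the $K^l$ intervals gives (ii). ∎

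Call a measurable function $g:\mathbf R^{n\times d}\to[0,1]$ *free* if the kernel $g(M)S_z^\pi$ lies in $\mathcal K$ for every density $\pi$. Multiplication by $g$ does not increase $D$, so a free $g$ satisfies $g\mathcal K\subset\mathcal K$.

Free functions are therefore closed under products. They are also closed under convex combinations and a.e. limits, and they include the constant $1$.

**Lemma B.2.** *For nonzero $u\in\mathbf R^n$ and $v\in\mathbf R^d$, and continuous $\chi:\mathbf R\to[0,1]$, the function $\chi(u^\top Mv)$ is free.*

*Proof.* We may assume $\|u\|=1$. Write $x=u^\top Mv$. The function $\chi(x)$ is an a.e. limit of finite products of functions $1-a1\{x\in[c_1,c_2]\}$ with $a\in[0,1]$. By convexity it suffices to show that $g=1\{x\notin[c_1,c_2]\}$ is free.

Fix a density $\pi$ and a number $c_0<c_1$. For $\delta\in(0,1)$, put $L=\lceil\delta^{-n-1}\rceil$ and $K=L^2$.

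Take $(\eta,\xi)$ from Lemma B.1. Let $V$ be uniform on a unit cube in $u^\perp$, and let $V'$ be uniform on $[0,1]^{d+n}$, all independent. Define
$$
W=(\xi v,\ \eta u+V)+K^{-K-1}V'\in\mathbf R^d\times\mathbf R^n.
$$
This vector is bounded uniformly in $K$, and $\delta W$ has a density $\rho$.

Draw $\theta_l=(b_l,r_l)$, $l=1,\dots,L$, independently from $\pi$, and set
$$
\pi'=\frac1L\sum_{l=1}^L\rho(\cdot-\theta_l).
$$
Write $A_M(b,r)=Mb+r$. Fix $M$. Constants $C_M$ below may depend on $M$ but not on $\delta$.

*Case 1: $x\in[c_1,c_2]$.* We have $|u^\top A_MW-(\eta+x\xi)|\le C_MK^{-K-1}$. By Lemma B.1(ii), $u^\top A_MW$ takes values in a set of length at most $C_M/K$.

Hence $S_z^{\pi'}=0$ for a.e. $y$ such that $u^\top y$ lies outside a set of length $C_ML/K=C_M/L$. This length tends to zero with $\delta$.

*Case 2: $x\notin[c_0,c_2]$.* The $u$-component of $A_M(\xi v,\eta u+V)$ is $\eta+x\xi$. Given $(\eta,\xi)$, its component in $u^\perp$ has density at most one. Adding an independent vector preserves a bound on the density. So the density $f_M$ of $\delta A_MW$ satisfies
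$$
\|f_M\|_\infty\le\frac{\delta^{-n}}{|x-c_2|}.
$$

Fix $\varphi=\varphi_m$, and put
$$
h(y)=S^\pi_{(M,y)}(\varphi),\qquad\hat h(y)=\frac1L\sum_l\varphi(b_l)f_M(y-A_M\theta_l).
$$
Since $\varphi$ is Lipschitz and $W$ is bounded,
$$
\int\big|S_{(M,y)}^{\pi'}(\varphi)-\hat h(y)\big|\,dy\le C\delta.
$$
Next, $\mathbb E\hat h=h*f_M$. This tends to $h$ in $L^1$, because $f_M$ is a probability density supported in a ball of radius $C_M\delta$ about the origin. Finally,
$$
\mathbb E\|\hat h-\mathbb E\hat h\|_{L^2}^2\le\frac{\|f_M\|_\infty}L\le\frac{\delta}{|x-c_2|}\to0.
$$

The Gaussian density of $y$ is bounded. Dominated convergence over $M$ and $m$ now gives
$$
\limsup_{\delta\to0}\mathbb E\,D(S^{\pi'},gS^\pi)\le\mu(c_0\le u^\top Mv<c_1).
$$
The right side tends to zero as $c_0\uparrow c_1$. So suitable realizations of $\pi'$ approximate $gS^\pi$. ∎

The next lemma rotates a nonnegative ridge function into nearly any other direction, keeping all summands nonnegative.

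**Lemma B.3.** *Let $\psi\ge0$ be bounded and continuous on $\mathbf R$, and let $\delta>0$. The function $(x,t)\mapsto\psi(x)$ is an a.e. limit of finite sums $\sum_l\psi_l(t-s_lx)$, where $|s_l|\le\delta$ and each $\psi_l\ge0$ is bounded and continuous.*

*Proof.* Take $n=d=1$ and $z=(x,t)$. Let $\mathcal R$ be the closure of such sums under convergence in $\mu$-measure. It is a cone. Fix a continuous probability density $\varphi$ supported in $[-\delta,\delta]$.

If $\pi$ is continuous with compact support, Riemann sums show that the function
$$
z\mapsto S_z^\pi(\varphi)=\int\varphi(s)\,\pi(s,t-xs)\,ds
$$
belongs to $\mathcal R$. Passing to limits, $z\mapsto G_z(\varphi)$ belongs to $\mathcal R$ for every $G\in\mathcal K$.

By scaling we may assume $\psi\le1$. Then $\psi(x)$ is free by Lemma B.2. Take $\pi$ uniform on $[-\delta,\delta]\times[-R,R]$. It follows that
$$
\psi(x)\int\varphi(s)1\{|t-xs|\le R\}\,ds\in\mathcal R.
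$$
Let $R\to\infty$. ∎

**Lemma B.4.** *Every measurable $g:\mathbf R^{n\times d}\to[0,1]$ is free.*

*Proof.* Consider finite sums of functions $\psi(u^\top Mv)$, with $u,v\ne0$ and $\psi\ge0$ bounded and continuous. Let $\mathcal C$ be their closure under convergence in measure.

By Lemma B.2, $e^{-h}$ is free for each $h\in\mathcal C$. Since $g$ is the limit of $\max(g,1/k)$, it suffices to show that $\mathcal C$ contains every finite nonnegative measurable function.

Fix $(i,j)$ and $\epsilon\in(0,1)$. We claim that sums using only pairs with $\|u-e_i\|\le\epsilon$ and $\|v-e_j\|\le\epsilon$ are dense in $\mathcal C$.

Take a term $\psi(u^\top Mv)$. If $v$ is parallel to $e_j$, rescale $\psi$. Otherwise $(u^\top Mv,\ u^\top Me_j)$ has a density under $\mu$. Lemma B.3 then expresses the term as a limit of sums of functions
$$
\psi_l\big(u^\top M(e_j-s_lv)\big),\qquad\|s_lv\|\le\epsilon.
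$$
Applying the same argument to $u$ in each new term proves the claim.

Now let $h\in\mathcal C$. By the claim, $h$ is an a.e. limit of sums
$$
h_k=\sum_l\psi_{kl}(u_{kl}^\top Mv_{kl}),
$$
with $u_{kl}$ and $v_{kl}$ within $1/k$ of $e_i$ and $e_j$.

Let $\chi\ge0$ be bounded and Lipschitz. Because the summands are nonnegative,
$$
\Big|\sum_l(\chi\psi_{kl})(u_{kl}^\top Mv_{kl})-\chi(M_{ij})h_k\Big|\le\frac{3\,\mathrm{Lip}(\chi)\|M\|}{k}\,h_k\to0\quad\text{a.e.}
$$
Thus $\chi(M_{ij})h\in\mathcal C$.

Starting from the constants, $\mathcal C$ contains all products $\prod_{i,j}\chi_{ij}(M_{ij})$. It therefore contains the indicators of boxes, and hence every finite nonnegative measurable function. ∎

**Lemma B.5.** *If a kernel $G$ satisfies $G_z\le S_z^\pi$ for a.e. $z$, then $G\in\mathcal K$.*

*Proof.* Choose a jointly measurable Radon–Nikodym derivative, and write
$$
G_z(db)=g\big((b,y-Mb),M\big)\,S_z^\pi(db),\qquad0\le g\le1.
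$$
Let $\mu_M$ be the Gaussian law of $M$. In $L^1(\pi\otimes\mu_M)$, the function $g(\theta,M)$ is a limit of functions $\sum_l1_{E_l}(\theta)g_l(M)$, where $(E_l)$ is a finite partition and $0\le g_l\le1$. By (A.1), the corresponding kernels converge to $G$ in $D$.

Each of them equals $\sum_l\pi(E_l)\,g_lS^{\pi_l}$, where $\pi_l$ is $\pi$ conditioned on $E_l$. By Lemma B.4 and convexity, each lies in $\mathcal K$. ∎

**Lemma B.6.** *Under Assumptions 3.1 and 3.2, the quantities in Algorithm 1 satisfy the following, uniformly over $\mathcal P_n$:*

*(i) $\|XX^\top/p-I_n\|=o_P(1)$ and $\|\hat b-\beta_0\|_1=O_P(s_n\gamma)$;*

*(ii) $\max_j|\hat v_j-\sigma_0^2\Theta_{0,jj}|=o_P(1)$;*

*(iii) $\max_jP(\sqrt n|\hat\beta_j-\beta_j^\dagger|>\eta)\to0$ for each $\eta>0$, and $n\|\hat\beta-\beta^\dagger\|^2=o_P(p)$.*

*Proof.* For a unit vector $u$, the variable $\|X^\top u\|^2$ is a sum of independent $\chi_1^2$ variables with weights at most $C_0$ and total weight $p$. Tool (T2) and a $1/4$-net of the sphere give $\|XX^\top/p-I_n\|=O_P(\sqrt{n/p})$. Hence $\|\Gamma-I_n\|=o_P(1)$.

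It follows that $\tilde X$ inherits the restricted eigenvalue property in (T3). Given $X$, each entry of $\tilde X^\top\Gamma\varepsilon$ is centered Gaussian, and with probability tending to one all the variances are at most $2C_0^2n$. For large $C_1$, therefore, $\|\tilde X^\top\Gamma\varepsilon\|_\infty/n\le\gamma/2$ with probability tending to one. Now (T3) gives (i), and also $\hat\sigma^2=\sigma_0^2+o_P(1)$.

Put $w_j^0=X\Theta_0e_j/n$, so that $\beta_j^\dagger=\beta_{0,j}+(w_j^0)^\top\varepsilon$. By (T2) and a union bound, with probability tending to one,
$$
\max_j\|X^\top w_j^0-e_j\|_\infty\le\gamma,\qquad\max_j\big|n\|w_j^0\|^2-\Theta_{0,jj}\big|\le\gamma.
$$
So $\Gamma^{-1}w_j^0$ is feasible in step (c).

Let $w_j=\Gamma\tilde w_j$. Minimality of $\tilde w_j$ gives $n\|w_j\|^2\le\Theta_{0,jj}+o_P(1)$, simultaneously for all $j$. Feasibility of $\tilde w_j$ gives
$$
n\,w_j^\top w_j^0=(X^\top w_j)^\top\Theta_0e_j\ge\Theta_{0,jj}-\gamma t_n.
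$$
Expanding the square yields $\max_jn\|w_j-w_j^0\|^2=o_P(1)$. This proves (ii).

Finally,
$$
\sqrt n(\hat\beta_j-\beta_j^\dagger)=\sqrt n(w_j-w_j^0)^\top\varepsilon+\sqrt n(e_j-X^\top w_j)^\top(\hat b-\beta_0).
$$
The second term is $O_P(\sqrt n\,s_n\gamma^2)=o_P(1)$, simultaneously for all $j$. The vector $w_j$ depends only on $X$. Given $X$, the first term is thus centered Gaussian, and the largest of these variances is $o_P(1)$. This proves (iii). ∎

### B.1 Technical Tools

**(T1)** (Davidson and Szarek, 2001.) Let an $n\times m$ matrix, $m\ge n$, have independent standard normal entries. With probability at least $1-2e^{-t^2/2}$, all its singular values lie within $\sqrt n+t$ of $\sqrt m$.

**(T2)** (Bernstein's inequality.) Let $V_1,\dots,V_m$ be independent and centered, with sub-exponential norms at most $A$. Then, for a universal $c>0$,
$$
P\Big(\Big|\sum_iV_i\Big|>t\Big)\le2\exp\Big\{-c\min\Big(\frac{t^2}{mA^2},\frac tA\Big)\Big\}.
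$$

**(T3)** (Raskutti, Wainwright and Yu, 2010; Bickel, Ritov and Tsybakov, 2009.) Suppose Assumption 3.1(i) holds and $s_n\log p/n\to0$. Then for some $c=c(C_0)>0$, with probability tending to one,
$$
\|Xh\|^2\ge cn\|h\|^2\quad\text{whenever }\|h_{S^c}\|_1\le3\|h_S\|_1\text{ for some }|S|\le s_n.
$$
Now let $X$ be any design with this property. Let $Y=X\beta_0+e$ with $\|\beta_0\|_0\le s_n$ and $\|X^\top e\|_\infty/n\le\gamma/2$. Every minimizer $\hat b$ of $\|Y-Xb\|^2/(2n)+\gamma\|b\|_1$ satisfies
$$
\|\hat b-\beta_0\|_1\le Cs_n\gamma,\qquad\|X(\hat b-\beta_0)\|^2\le Cns_n\gamma^2,
$$
with $C$ depending only on $c$.
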